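# A short derivation of the (c,d) classification for generalized entropies with scaling limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanel and Thurner classified entropies $S_g=\sum_i g(p_i)$ by two scaling exponents $(c,d)$ and represented the classes by incomplete Gamma functions. Here $g$ is continuous, concave, zero at the origin and positive near it, and two scaling limits are assumed to exist, the first continuous and the second finite. The known derivation reduces both scaling laws to Cauchy's functional equation, whose irregular solutions must then be excluded. We show that no functional equation is needed: both laws follow from a one-line integral identity. One change of variables then gives the exponents of the Gamma entropies, and one derivative gives their concavity and, outside the degenerate class $(1,0)$, their distribution functions. We add a short proof of the accompanying criterion for Lesche stability, for $g$ with finite slope at $1$. Examples show that the assumption on the limits cannot be dropped.

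---

The Boltzmann–Gibbs entropy is singled out by the four Khinchin axioms. The fourth, separability, is not expected to hold for strongly interacting systems. Hanel and Thurner [1] asked which entropies of the form

$$S_g[p]=\sum_{i=1}^W g(p_i) \tag{1}$$

are compatible with the other three, and how they behave when the number of states $W$ is large. They encode the three axioms as follows.

- K1 (continuity): $g$ is continuous on $[0,1]$.
- K2 (maximality): $g$ is concave.
- K3 (expansibility): $g(0)=0$.

We call $g$ *admissible* if it has these properties and is positive for small $x>0$. Positivity is tacit in [1], where the bound $c\le1$ would otherwise fail for $g=-x^2$. It can always be arranged by adding a multiple of $x$ to $g$, which shifts $S_g$ by a constant. By Jensen's inequality the maximal entropy is $\hat S(W)=Wg(1/W)$.

The main result of [1] is that two scaling limits of $\hat S$ are necessarily powers, and that one family of entropies realizes the possible pairs of exponents. The proof, which reappears in [2,3], shows that each limit is multiplicative and then quotes the solution of Cauchy's equation. That step needs some regularity of the limit. For the first limit continuity is assumed, but for the second no regularity is established. The standard way to complete the argument is to note that the limit is measurable and to invoke the theorem that measurable additive functions are linear [4]. This is how Karamata's characterization theorem for regularly varying functions is usually proved [5,6].

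Here we integrate *before* taking the limit, while all functions are still continuous. Nothing about the limit function then has to be shown in advance, not even that it is multiplicative. The closest earlier idea known to us is Shapiro's proof that a locally integrable additive function is linear [7], which uses the same symmetric integral on an exact solution of Cauchy's equation. Integrating differences is also a familiar step in Karamata's representation theorem [5]. The classification and its formulas are those of [1]; our contribution is the proof. It is given in full in the Supplementary Information (SI) and relies on none of the cited results.

## I. THE TWO ASYMPTOTIC LAWS

The rescalings $W\to W/z$ and $W\to W^{1+a}$ lead, with $x=1/W$, to the scaling functions

$$f(z)=\lim_{x\to0^+}\frac{g(zx)}{g(x)}\qquad(0\le z\le1), \tag{2}$$

$$h_c(a)=\lim_{x\to0^+}\frac{g(x^{1+a})}{x^{ac}g(x)}\qquad(a>-1), \tag{3}$$

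where $c$ is the exponent of $f$ found below. The first rescaling is a translation of $\ln W$, and the second is a translation of $\ln\ln W$. After taking logarithms, both limits therefore concern difference quotients

$$D_u\varphi(s)=\frac{\varphi(s+u)-\varphi(s)}{u}\qquad(u\neq0)$$

of a continuous function $\varphi$. For any two steps $u,v$ one has

$$\frac1v\int_t^{t+v}D_u\varphi(s)\,ds=\frac1u\int_t^{t+u}D_v\varphi(s)\,ds. \tag{4}$$

Hence the limit of $D_u\varphi$ at infinity cannot depend on $u$ (SI, Proposition 1). In the original variables this says that $\ln f(z)/\ln z$ and $\ln h_c(a)/\ln(1+a)$ are constants. So, where the limits exist and are finite and positive,

$$f(z)=z^c,\qquad h_c(a)=(1+a)^d \tag{5}$$

(SI, Theorems 1 and 2).

## II. CLASSIFICATION OF ENTROPIES

We say that $g$ is *of class* $(c,d)$ if Eq. (5) holds for all $z\in[0,1]$ and $a>-1$. The result of [1], with its hypotheses written out, is the following.

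**Classification theorem.** *Let $g$ be admissible. Suppose that $f$ exists and is continuous on $[0,1]$, and that $h_c(a)$ exists and is finite for all $a>-1$. Then $g$ is of class $(c,d)$ for a unique pair in*

$$\mathcal P=\{(c,d):0<c<1,\ d\in\mathbb R\}\ \cup\ \{(1,d):d\ge0\}.$$

*Conversely, for each $(c,d)\in\mathcal P$ and a suitable $A>0$, the function $\Gamma(1+d,A-c\ln x)$ is admissible and of class $(c,d)$.*

Here $\Gamma(1+d,b)=\int_b^\infty\tau^de^{-\tau}d\tau$. The theorem follows from Theorems 1–3 of the SI.

The proofs in [1] also presuppose the limits (2) and (3). This assumption does not follow from K1–K3, as the examples at the end of the SI show. The informal statement that every admissible system has a pair of exponents must be read with this proviso.

## III. DERIVATION OF THE REPRESENTATIVE ENTROPY

Given $(c,d)\in\mathcal P$, choose $A>0$ such that

$$\rho\equiv1-c+cd/A\ \ge0. \tag{6}$$

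One may take $A=1$ if $d\ge0$, and any $A>c|d|/(1-c)$ if $d<0$. These choices give $\rho>0$ unless $(c,d)=(1,0)$. Put

$$G(x)=A^{-d}e^A\,\Gamma(1+d,A-c\ln x),\qquad G(0)=0. \tag{7}$$

Then $G$ is concave and $G(x)\sim(c/A)^dx^c(\ln\frac1x)^d$ as $x\to0$, from which both exponents can be read off (SI, Theorem 3). For $\rho>0$ set $r=1/\rho$. The normalized representative of [1] is

$$g_{c,d,r}(x)=r\,[G(x)-cx]. \tag{8}$$

For $d\ne0$, Eq. (6) gives $A=cdr/(1-(1-c)r)$. Thus $r>0$ ranges over $(1-c)r<1$ if $d>0$ and over $(1-c)r>1$ if $d<0$, while $(1-c)r=1$ if $d=0$. This is the whole range of $r$ allowed in [1].

## IV. SPECIAL CASES

- For $(c,d)=(1,1)$ and $A=1$, Eq. (8) is $x-x\ln x$. This gives the Boltzmann–Gibbs entropy plus $1$.
- For $c<1$ and $d=0$ it is $(x^c-cx)/(1-c)$. This gives the Tsallis entropy plus $1$.
- The class $(1,0)$ is degenerate. It contains $G(x)=x$, but the bracket in Eq. (8) vanishes. A member with non-constant entropy is $x-x^2$.

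## V. DISTRIBUTION FUNCTIONS OF THE REPRESENTATIVES

Let $\rho>0$, and fix a mean energy that some strictly positive distribution attains. The entropy built from Eq. (8) is then maximized by $p_i=\mathcal E(-\alpha-\beta\epsilon_i)$, where $\epsilon_i$ are the energies, $\alpha,\beta$ are constants, and $\mathcal E$ is the inverse of the generalized logarithm $\Lambda=-g_{c,d,r}'/c$. For $c<1$, $d\ne0$ and $y\le0$,

$$\mathcal E(y)=\exp\Big\{-\frac{d}{1-c}\Big[\mathcal W_k\big(B(1-y/r)^{1/d}\big)-\mathcal W_k(B)\Big]\Big\}, \tag{9}$$

with $B=w_0e^{w_0}$ and $w_0=(1-c)A/(cd)$. The Lambert functions $\mathcal W_0$ and $\mathcal W_{-1}$ invert $w\mapsto we^w$ on $w\ge-1$ and $w\le-1$ respectively. One takes $k=0$ for $d>0$ and $k=-1$ for $d<0$. The remaining cases are power laws and stretched exponentials:

$$\mathcal E(y)=\begin{cases}(1-y/r)^{-1/(1-c)},& c<1,\ d=0,\\[2pt] \exp\{-dr[(1-y/r)^{1/d}-1]\},& c=1,\ d>0\end{cases} \tag{10}$$

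(SI, Theorem 4).

## VI. A NOTE ON RÉNYI-TYPE ENTROPIES

In Theorems 1 and 2 concavity serves only to bound the exponents. The power form requires only that $g$ be continuous and positive near $0$. Consider any entropy whose value $\hat S(W)$ at the uniform distribution is given by a positive continuous function of large real $W$, and apply the argument to $g(x)=x\hat S(1/x)$. This gives Eq. (5) wherever the limits exist and are finite and positive, with no need for the form (1). The Rényi entropy has $\hat S(W)=\ln W$, and hence exponents $(1,1)$.

## VII. DISCUSSION

The argument is simpler than the earlier ones in two places.

For the scaling laws, Eq. (4) replaces three steps: deriving a functional equation, establishing regularity of its solution, and solving it. The only tool is the fundamental theorem of calculus. The identity also gives slightly more, since it compares any two scale factors directly, whether or not the limit exists for others.

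For the representatives, [1,2] pass through a limit formula for $xg'/g$, a version of L'Hôpital's rule and an auxiliary test function. A shift of the integration variable replaces all three.

The stability criterion of [1] is not needed for the classification, but we include it as Theorem 5. In place of a constrained optimization, its proof uses an estimate of Fannes type [8], which Naudts [9] obtained for entropies defined by deformed logarithms. The converse uses test distributions like those of [10].

---

# Supplementary Information

## Proposition 1 and proof

**Proposition 1.** *Let $\varphi$ be a continuous real function on a half-line $[T,\infty)$, and let $u,v\ne0$. If $D_u\varphi(s)$ and $D_v\varphi(s)$ have limits in $[-\infty,\infty]$ as $s\to\infty$, these limits are equal.*

*Proof.* Let $\Phi'=\varphi$. For large $t$, both sides of Eq. (4) equal

$$\frac{\Phi(t+u+v)-\Phi(t+u)-\Phi(t+v)+\Phi(t)}{uv}.$$

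Each side is the average of its integrand over an interval that recedes to infinity with $t$, so it tends to the limit of that integrand. ∎

## Theorem 1 and proof

**Theorem 1.** *Let $g$ be admissible, and let $f(z)$ exist for at least one $z\in(0,1)$. There is a $c\in[0,1]$ such that $f(z)=z^c$ at every $z\in(0,1)$ where $f$ exists. If $f$ exists on all of $[0,1]$, it is continuous exactly when $c>0$.*

*Proof.* For all sufficiently small $x>0$ and all $z\in(0,1)$,

$$z\le g(zx)/g(x)\le1. \tag{11}$$

The left inequality is concavity with $g(0)=0$. The right one holds because a concave function is nondecreasing up to a point of maximum, and $0$ is not such a point.

Put $\varphi(s)=-\ln g(x)$ with $x=e^{-s}$. For $z=e^{-u}$,

$$D_u\varphi(s)=\frac{1}{\ln z}\,\ln\frac{g(zx)}{g(x)}.$$

By Proposition 1, $\ln f(z)/\ln z$ is a constant $c$, and Eq. (11) gives $0\le c\le1$. The last claim follows from $f(0)=0$ and $f(1)=1$. ∎

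## Theorem 2 and proof

**Theorem 2.** *Let $g$ and $c$ be as in Theorem 1, and let $h_c(a_0)$ exist in $(0,\infty)$ for at least one $a_0>0$. There is a real $d$ such that $h_c(a)=(1+a)^d$ at every $a>-1$ where the limit exists in $[0,\infty]$. If $c=1$, then $d\ge0$.*

*Proof.* The case $a=0$ is trivial. Put $\varphi(s)=\ln[g(x)/x^c]$ with $x=\exp(-e^s)$. For $1+a=e^u\ne1$,

$$D_u\varphi(s)=\frac1{\ln(1+a)}\,\ln\frac{g(x^{1+a})}{x^{ac}g(x)}.$$

By Proposition 1, $\ln h_c(a)/\ln(1+a)$ is a constant $d$, and its value at $a_0$ is finite. If $c=1$, Eq. (11) with $z=x^{a_0}$ gives $h_1(a_0)\ge1$, so $d\ge0$. ∎

Under the assumptions of the classification theorem one can take $a_0=1$. Indeed, the ratio in Eq. (3) for $a=1$ at $x$ is the reciprocal of the ratio for $a=-\frac12$ at $x^2$. Since $h_c(-\frac12)$ is finite, $h_c(1)>0$.

## Theorem 3 on the Gamma entropy, and its proof

**Theorem 3.** *Let $0<c\le1$, $d\in\mathbb R$ and $A>0$ satisfy $\rho\ge0$. Then $G$ is admissible and of class $(c,d)$. If $\rho>0$, the same holds for $g_{c,d,r}$, which is moreover strictly concave.*

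*Proof.* Write $t=-\ln x$. Substituting $\tau=A+ct+s$ in the Gamma integral gives

$$\frac{G(x)}{x^ct^d}=A^{-d}\int_0^\infty\Big(c+\frac{A+s}{t}\Big)^de^{-s}\,ds\ \longrightarrow\ \Big(\frac cA\Big)^d\qquad(t\to\infty). \tag{12}$$

The convergence is dominated, because for $t\ge1$ the bracket lies between $c$ and $c+A+s$. Thus $G$ is continuous at $0$ and positive near it. Replacing $x$ by $zx$ turns $t$ into $t-\ln z$, and replacing $x$ by $x^{1+a}$ turns $t$ into $(1+a)t$. So Eq. (12) implies Eq. (5).

Differentiating Eq. (7) gives

$$G'(x)=c\,e^{\psi(t)},\qquad\psi(t)=(1-c)t+d\ln(1+ct/A), \tag{13}$$

and

$$\psi'(t)=\frac{A\rho+(1-c)ct}{A+ct}\ge0.$$

Since $t$ decreases as $x$ increases, $G$ is concave, and strictly so if $\rho>0$. Finally, $\rho>0$ forces $c<1$ or $d>0$, and hence $x=o(x^ct^d)$. Subtracting $cx$ then affects neither Eq. (12) nor strict concavity. ∎

This completes the proof of the classification theorem. The remaining sections concern the results that accompany it.

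## Theorem 4 on generalized logarithms, and its proof

**Theorem 4.** *In Theorem 3 let $\rho>0$, and put $g=g_{c,d,r}$. Then $\Lambda=-g'/c$ is an increasing bijection from $(0,1]$ to $(-\infty,0]$ with $\Lambda(1)=0$ and $\Lambda'(1)=1$. Its inverse is given by Eqs. (9) and (10). If $W\ge2$ and some strictly positive distribution satisfies $\sum_ip_i\epsilon_i=U$, then $S_g$ has a unique maximizer under this constraint, of the form $p_i=\mathcal E(-\alpha-\beta\epsilon_i)$.*

*Proof.* By Eq. (13), $\Lambda(x)=r(1-e^{\psi(t)})$. The function $\psi$ increases strictly from $0$ to $\infty$, and $\psi'(0)=1/r$. This proves the first claim.

To invert $\Lambda$ we solve $e^{\psi(t)}=1-y/r$. If $d=0$, or if $c=1$ (where $A=dr$), only one term of $\psi$ is present, and we obtain Eq. (10). Otherwise put

$$w=w_0(1+ct/A)=w_0+(1-c)t/d.$$

Then $we^w=Be^{\psi(t)/d}=B(1-y/r)^{1/d}$. For $d>0$ we have $w\ge w_0>0$. For $d<0$, the condition $\rho>0$ gives $w\le w_0<-1$. So $w$ and $w_0$ lie on the stated branch, and $x=\exp[-d(w-w_0)/(1-c)]$ is Eq. (9).

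A unique maximizer exists by compactness and strict concavity. It has no zero entry: since $g'(0^+)=\infty$ and $g'$ is finite on $(0,1]$, a small step towards the strictly positive feasible distribution would otherwise raise the entropy. Lagrange's condition therefore holds, and it reads $\Lambda(p_i)=-\alpha-\beta\epsilon_i$. ∎

## Theorem 5 on Lesche stability, and its proof

For admissible $g$, concavity makes $\hat S(W)$ nondecreasing. Let $W_1$ be the first integer with $\hat S(W_1)>0$. The entropy is *Lesche stable* if for every $\varepsilon>0$ there is a $\delta>0$ such that, for all $W\ge W_1$ and all distributions $p,q$ on $W$ states,

$$\|p-q\|_1\le\delta\ \Longrightarrow\ |S_g[p]-S_g[q]|<\varepsilon\hat S(W).$$

**Theorem 5.** *Let $g$ be admissible with finite left derivative at $1$, and let $f$ exist on $[0,1]$. Then $S_g$ is Lesche stable if and only if $f$ is continuous.*

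The condition at $1$ is implied by the assumption $g\in C^1(0,1]$ made in [1].

*Proof.* Choose $K\ge0$ so that $\tilde g(x)=g(x)+Kx$ is nondecreasing. As $\tilde g$ is also concave and vanishes at $0$, we have $|\tilde g(x)-\tilde g(y)|\le\tilde g(|x-y|)$. Since $S_{\tilde g}=S_g+K$, Jensen's inequality gives, for $\|p-q\|_1\le\delta<1$,

$$\frac{|S_g[p]-S_g[q]|}{\hat S(W)}\le\frac{W\tilde g(\delta/W)}{\hat S(W)}\le\frac{g(\delta/W)}{g(1/W)}+\frac{K\delta}{\hat S(W_1)}.$$

If $f$ is continuous, then $c>0$. As $W\to\infty$ the bound tends to $\delta^c+K\delta/\hat S(W_1)$, which is below $\varepsilon$ for small $\delta$. Fixing such a $\delta$ settles all but finitely many $W$. Decreasing $\delta$ settles the rest, because for fixed $W$ the bound tends to $0$ with $\delta$.

If $f$ is discontinuous, then $c=0$. Hence $\hat S(2W)/\hat S(W)\to2$, and $\hat S(W)\to\infty$. Take $q=(1,0,\dots,0)$ and $p_i=(1-\delta)q_i+\delta/W$. Then $\|p-q\|_1\le2\delta$, while for every fixed $\delta\in(0,1)$,

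$$\frac{S_g[p]-S_g[q]}{\hat S(W)}=\frac{Wg(\delta/W)+O(1)}{Wg(1/W)}\longrightarrow f(\delta)=1.$$

So $S_g$ is not stable. ∎

## Why the limits must be assumed

Let $g(x)=\sqrt x\,m(t)$ with $t=-\ln x$ and $g(0)=0$. Then $g''=x^{-3/2}(m''-m/4)$. Each $m$ below is positive, is $o(e^{t/2})$, and satisfies $m''\le m/4$ for $t\ge0$. So each $g$ is admissible.

- For $m=6+\sin t$ and $z=e^{-\pi}$, the ratio in Eq. (2) is $\sqrt z\,(6-\sin t)/(6+\sin t)$. It has no limit.
- For $m=9+\sin\ln(1+t)$ we have $m'/m\to0$, so $f(z)=\sqrt z$. At $1+a=e^\pi$ the ratio in Eq. (3) is $(9-\sin\ln t)/(9+\sin\ln t)+o(1)$. It has no limit.
- For $m=\exp\sqrt{1+t}$ we again have $f(z)=\sqrt z$, but $h_{1/2}(a)=\infty$ for all $a>0$.
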